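\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of convergence of stochastic gradient descent under a local \L{}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of An and Lu \cite{AL} on stochastic gradient descent (SGD) under a local \L{}ojasiewicz condition. In place of the loss, we follow the value of its quadratic upper model at the next iterate. This one supermartingale controls the loss, the length of each step and the exit from the local region, so the whole theorem follows from one use of the maximal inequality. The proof also bounds the exit probability by the initial loss divided by the height of the loss near the boundary.
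\end{abstract}

\section{Introduction}
Stochastic gradient descent with a fixed step size $\eta>0$ seeks a minimizer of a non-negative loss $F(\theta)=\E_{\xi\sim\mathcal D}[f(\theta;\xi)]$, $\theta\in\R^d$, by the iteration
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k;\xi_k).
\end{equation}
Here $\theta_0$ is given and $\xi_0,\xi_1,\dots$ are independent samples from $\mathcal D$.

Suppose that $F$ is smooth, that $|\nabla F|^2\ge\alpha F$ everywhere, and that the variance of the noise is at most a multiple of $F$. Then the expected loss decays geometrically for small $\eta$, even without convexity \cite{BBM,Woj}. For neural networks, such an inequality is usually available only on a ball around $\theta_0$ \cite{Cha,LZB,OS}, and one must also prove that the iterates remain in that ball. Chatterjee \cite{Cha} gave a criterion for this in the case of gradient descent. An and Lu \cite[Theorem 3.1]{AL} obtained a version for SGD. It says that when $F(\theta_0)$ is small the iterates remain in the ball with high probability, and that on this event they converge almost surely to a zero of $F$, with the loss decaying geometrically.

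The loss at the iterates is not enough to prove this. A long step may leap out of the ball and land at another point where $F$ is small. The earlier proofs therefore make a second probabilistic estimate, for the motion of the iterates. We observe that this is unnecessary if one keeps the quadratic upper bound on $F$ that is used in the first estimate. That bound is a non-negative paraboloid. If it is small at both ends of a step, then the step is short and crosses no barrier of $F$ in the ball. This gives Theorem \ref{thm:main}, which contains the theorem of An and Lu with the same rate and all of their step sizes. In Section \ref{sec:free} we show that the argument also works without their confinement assumption.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $[x,y]$ for the segment from $x$ to $y$. The $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$ is $\mathcal F_k$, so $\theta_k$ is $\mathcal F_k$-measurable.

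\section{Preliminaries}
Let $F:\R^d\to[0,\infty)$ be continuously differentiable, and fix $\theta_0\in\R^d$ and $R>1$. We number the assumptions as in \cite{AL}. Put
\[
\alpha:=\inf\big\{|\nabla F(x)|^2/F(x):\ x\in B(\theta_0,R),\ F(x)\ne0\big\}.
\]

\begin{assumption}[local \L{}ojasiewicz condition]\label{a1}
We have $4F(\theta_0)<R^2\alpha$.
\end{assumption}

If $F$ vanishes on the whole ball, then under Assumption \ref{a4} below the iterates never move and there is nothing to prove. So we take $\alpha<\infty$. All we use from Assumption \ref{a1} is that $\alpha>0$ and
\begin{equation}\label{PL}
|\nabla F(x)|^2\ge\alpha F(x),\qquad x\in B(\theta_0,R).
\end{equation}

\begin{assumption}[$C_L$-smoothness]\label{a2}
The gradient $\nabla F$ is Lipschitz with constant $C_L>0$ on a set $\mathcal K$ that contains, for every $x\in B(\theta_0,R)$, the segment from $x$ to
\[
x^+:=x-\nabla F(x)/C_L .
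\]
\end{assumption}

The condition on $\mathcal K$ follows from the standing convention of \cite{AL}, which places the ball inside $\mathcal K$ with a margin of $\max_{\mathcal K}|\nabla F|/C_L$. See Lemma 2.1 there, the sentence after it, and Appendix B.

\begin{assumption}[Confinement near boundary]\label{a3}
There is $M_0>0$ such that $F\ge M_0$ on the annulus $B(\theta_0,R)\setminus B(\theta_0,R-1)$.
\end{assumption}

\subsection*{Stochastic gradients}
The noise is of the machine learning type considered by Wojtowytsch \cite{Woj}.

\begin{assumption}\label{a4}
There is $\sigma>0$ such that $\nabla f(\theta;\xi)=\nabla F(\theta)+\sqrt{\sigma F(\theta)}\,Z_{\theta,\xi}$, where $\E[Z_{\theta,\xi}]=0$ and $\E[|Z_{\theta,\xi}|^2]\le1$.
\end{assumption}

Thus, for fixed $\theta$,
\begin{equation}\label{moments}
\E[\nabla f(\theta;\xi)]=\nabla F(\theta),\qquad
\E[|\nabla f(\theta;\xi)|^2]\le|\nabla F(\theta)|^2+\sigma F(\theta).
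\end{equation}
Our only probabilistic tool is the classical maximal inequality, which goes back to Ville \cite{Vil}. Its short proof is recalled in the Appendix.

\begin{lem}\label{lem:ville}
If $(X_k)_{k\ge0}$ is a non-negative supermartingale and $\lambda>0$, then $\Pr(\sup_kX_k\ge\lambda)\le\E[X_0]/\lambda$.
\end{lem}

\subsection*{Comparison to previous proofs}
\begin{itemize}
\item \cite{AL}: The original proof has four parts. It (a) contracts the expected loss, (b) bounds the expected length of each step by the Cauchy--Schwarz inequality, (c) bounds two kinds of exit at each time and sums over time, and (d) passes from expectations to almost sure statements, once for the loss and once for the iterates. We keep the one-step computation in (a), including their observation that the quadratic bound is non-negative. Parts (b)--(d) are replaced by one use of Lemma \ref{lem:ville} and the pathwise inequality \eqref{key}.

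\item \cite[Theorem 7]{LZB}, \cite{GK}: In related settings, these works bound the exit probability by applying Markov's inequality to the length of the path. See \cite{LN} for a result in continuous time. Adapting this method gives the shortest earlier route to the theorem that we know. It shortens (c) and needs no Assumption \ref{a3}, but it retains (a), (b) and (d).

\item \cite{Woj,KK}: Almost sure geometric rates for this noise appear in \cite{Woj}. Kassing and Kruse \cite{KK} obtain a sharper asymptotic rate near the minimizers of a $C^2$ loss, by a longer argument that uses the manifold of minimizers.

\item \cite{Kus,Mai}: Bounding an exit probability by the maximal inequality for a Lyapunov function is the classical method of stochastic stability \cite{Kus}. Following the values of strongly convex upper models is familiar from majorization--minimization \cite{Mai}.
\end{itemize}
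Our contribution is to take the model value as the supermartingale and to read all the conclusions from it. We have not seen this done for SGD.

\section{Main result}
Let $E_k$ be the event that $\theta_0,\dots,\theta_k$ all lie in $B(\theta_0,R-1)$, and let $E_\infty:=\bigcap_kE_k$. Put
\[
\rho:=1-\eta\alpha+\frac{\eta^2}{2}C_L(2C_L+\sigma).
\]
We ask only that $\rho\in(0,1)$. This covers the range $0<\eta\le\min\{\frac1\alpha,\frac{\alpha}{4C_L(2C_L+\sigma)}\}$ of \cite{AL}, since the first bound gives $\rho>0$ and the second gives $\rho\le1-\frac78\eta\alpha$.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $\rho\in(0,1)$. Then
\begin{equation}\label{stay}
\Pr(E_\infty)\ge1-\frac{F(\theta_0)}{M_0}.
\end{equation}
In particular, for every $\delta>0$ we have $\Pr(E_\infty)\ge1-\delta$ whenever $F(\theta_0)\le\eps:=\delta M_0$.

Almost surely on $E_\infty$, we have $F(\theta_k)=O(\rho^k)$, and hence
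\[
\lim_{k\to\infty}\beta^kF(\theta_k)=0\qquad\text{for every }\beta\in[1,\rho^{-1}).
\]
Almost surely on the same event, $\theta_k$ converges to a point $\theta_*\in B(\theta_0,R-1)$ with $F(\theta_*)=0$.
\end{thm}

\begin{proof}
We introduce the quadratic model, show that its values form a supermartingale after rescaling, and then argue along each path.

\medskip\noindent
(1) \emph{The model.} For $x\in B(\theta_0,R)$ and $y\in\R^d$, let
\begin{equation}\label{model}
\begin{aligned}
q_x(y)&:=F(x)+\nabla F(x)\cdot(y-x)+\frac{C_L}{2}|y-x|^2\\
&\phantom{:}=F(x)-\frac{|\nabla F(x)|^2}{2C_L}+\frac{C_L}{2}|y-x^+|^2 .
\end{aligned}
\end{equation}
If $[x,y]\subset\mathcal K$, then the Lipschitz bound gives
\[
F(y)-F(x)-\nabla F(x)\cdot(y-x)=\int_0^1\big(\nabla F(x+s(y-x))-\nabla F(x)\big)\cdot(y-x)\,ds\le\frac{C_L}{2}|y-x|^2 .
\]
Hence
\begin{equation}\label{upper}
F(y)\le q_x(y)\qquad\text{if } y\in B(\theta_0,R)\text{ or }y=x^+ .
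\end{equation}
In particular $q_x(x^+)\ge0$, so the second line of \eqref{model} gives
\begin{equation}\label{lower}
|\nabla F(x)|^2\le2C_LF(x),\qquad q_x(y)\ge\frac{C_L}{2}|y-x^+|^2\quad\text{for all }y\in\R^d .
\end{equation}

\medskip\noindent
(2) \emph{The supermartingale.} Let $U_0:=F(\theta_0)$. Let $U_{k+1}:=q_{\theta_k}(\theta_{k+1})$ on $E_k$, and $U_{k+1}:=0$ off $E_k$. Then $U_k$ is $\mathcal F_k$-measurable, $U_k\ge0$ by \eqref{lower}, and $F(\theta_k)\le U_k$ on $E_k$ by \eqref{upper}. On $E_k$, we use \eqref{sgd} and \eqref{moments}, then \eqref{PL} and \eqref{lower}, to get
\[
\E[U_{k+1}\mid\mathcal F_k]\le F(\theta_k)-\eta|\nabla F(\theta_k)|^2+\frac{\eta^2C_L}{2}\big(|\nabla F(\theta_k)|^2+\sigma F(\theta_k)\big)\le\rho F(\theta_k)\le\rho U_k .
\]
Off $E_k$ the left side is zero. So $\rho^{-k}U_k$ is a non-negative supermartingale. By Lemma \ref{lem:ville}, $W:=\sup_k\rho^{-k}U_k$ satisfies
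\begin{equation}\label{tail}
\Pr(W\ge\lambda)\le F(\theta_0)/\lambda\qquad\text{for all }\lambda>0 .
\end{equation}
In particular $W<\infty$ almost surely.

\medskip\noindent
(3) \emph{The path.} On $E_k$, the convex function $q_{\theta_k}$ equals $F(\theta_k)\le U_k$ at $\theta_k$ and equals $U_{k+1}$ at $\theta_{k+1}$. Therefore, on $E_k$,
\begin{equation}\label{key}
q_{\theta_k}(y)\le W\rho^k\qquad\text{for all }y\in[\theta_k,\theta_{k+1}].
\end{equation}
Each conclusion follows from a choice of $y$.
\begin{itemize}
\item If $E_\infty$ fails, let $\theta_{k+1}$ be the first iterate outside $B(\theta_0,R-1)$. However long the step is, $[\theta_k,\theta_{k+1}]$ contains a point $y$ of the annulus. Then $M_0\le F(y)\le q_{\theta_k}(y)\le W$ by \eqref{upper} and \eqref{key}. So \eqref{stay} follows from \eqref{tail}.

\item On $E_\infty$, the choice $y=\theta_k$ gives $F(\theta_k)\le W\rho^k$ for all $k$.

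\item By \eqref{lower} and \eqref{key}, both $y=\theta_k$ and $y=\theta_{k+1}$ lie within $\sqrt{2W\rho^k/C_L}$ of $\theta_k^+$. Thus
\begin{equation}\label{step}
|\theta_{k+1}-\theta_k|\le\sqrt{8W/C_L}\;\rho^{k/2}\qquad\text{on }E_k .
\end{equation}
On $E_\infty\cap\{W<\infty\}$ the steps are summable. So $\theta_k$ converges to some $\theta_*\in B(\theta_0,R-1)$, and $F(\theta_*)=\lim_kF(\theta_k)=0$.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
The threshold $\eps$ produced in \cite{AL} depends on $C_L$, $\sigma$, $\eta$ and $\rho$ as well as on $\delta$ and $M_0$. Ours is $\delta M_0$, and the probability of convergence is positive as soon as $F(\theta_0)<M_0$. The margin in Assumption \ref{a2} was used only to obtain $|\nabla F|^2\le2C_LF$ on the ball. If that inequality is assumed instead, then $\mathcal K=B(\theta_0,R)$ suffices.
\end{rem}

\section{Convergence without confinement}\label{sec:free}
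As noted above, the path-length method of \cite{LZB,GK} needs no barrier near the boundary. The same is true of the present argument, at the cost of a constant that depends on the step size.

\begin{thm}\label{thm:free}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, that $\rho\in(0,1)$, and that $0<r\le R$. Then
\[
\Pr\big(\theta_k\in B(\theta_0,r)\text{ for all }k\big)\ge1-\frac{8F(\theta_0)}{C_L\,r^2(1-\sqrt\rho)^2}.
\]
Almost surely on this event, $F(\theta_k)=O(\rho^k)$ and $\theta_k$ converges to a zero of $F$ in $B(\theta_0,r)$.
\end{thm}

\begin{proof}
Define $E_k$ with $r$ in place of $R-1$. The proof of Theorem \ref{thm:main} used Assumption \ref{a3} and the particular radius $R-1$ only in the first bullet of part (3), so the rest of it stands. If $\theta_{k+1}$ is the first iterate outside $B(\theta_0,r)$, then summing \eqref{step} over the steps $0,\dots,k$ gives
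\[
r<|\theta_{k+1}-\theta_0|\le\frac{\sqrt{8W/C_L}}{1-\sqrt\rho}.
\]
Now apply \eqref{tail} with $\lambda=C_Lr^2(1-\sqrt\rho)^2/8$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:ville}}
\begin{proof}
Fix $0<\mu<\lambda$ and let $T:=\inf\{k:X_k\ge\mu\}$. The event $\{T>k\}$ is determined at time $k$, so $\E[(X_{k+1}-X_k)\mathbf 1_{\{T>k\}}]\le0$. Summing over $k<n$ and using non-negativity, we get
\[
\mu\,\Pr(T\le n)\le\E[X_{\min(T,n)}]\le\E[X_0].
\]
Since $\sup_kX_k\ge\lambda$ implies $T<\infty$, the lemma follows on letting $n\to\infty$ and then $\mu\uparrow\lambda$.
\end{proof}

\end{document}
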